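# Global Linear Convergence of End-to-End Model-Based Value Learning with Multiple Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end model-based methods represent a value function as the solution of a learned latent Markov decision process (MDP). Gehring, Kawaguchi, Huang and Kaelbling proved that gradient flow on this representation reaches a global optimum when the latent process has one action, and left the general case open. With several actions the loss is nonsmooth as well as non-convex. We prove that gradient descent with a small constant learning rate still converges linearly to a global optimum, from every initialization and under every tie-breaking rule. For $d$ latent states, $m$ actions and internal discount $\eta$, the rate is that of linear regression divided by $m(1+\eta\sqrt d)^2$. This divisor is optimal within a factor of 3, and asymptotically exact as $\eta^2d$ grows. Stochastic gradient descent (SGD) attains the same rate down to a noise floor that is nearly linear in the learning rate. The learning rate required by these results is explicit but exponentially small in $d(m-1)$. When transitions are learned sufficiently slowly relative to rewards, we obtain polynomial guarantees, which also cover temporal difference learning.

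## 1 Introduction

One way to learn values is to maintain the rewards and transitions of a latent MDP, solve that MDP, and propagate prediction errors through the solution. Value iteration networks [2] and optimal model design [3] follow this approach. Gehring et al. [1] analyzed it as an *implicit parameterization* of a linear function. Their main theorem treats a latent MDP with a single action. It shows that gradient flow on the model induces a preconditioned gradient flow on the linear weights, and hence reaches a global optimum. They conjectured that their results extend to a full MDP, and also left temporal difference (TD) learning to future work.

A model with one action makes no decisions, so the full MDP is the case in which planning takes place. It is also harder to analyze. The maximum in the Bellman equation creates both convex and concave kinks in the loss, and a gradient step need not decrease the loss, however small the learning rate. Even on the function $|x|$, a constant-step subgradient method generally fails to converge.

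The closest linear convergence results concern smooth models. Kawaguchi [4] proved a linear rate for gradient flow on an equilibrium model that is essentially the single-action case. Dandapanthula and Ramdas [5] proved linear rates for gradient descent on linear and single-index equilibrium models. Nikishin et al. [3] obtain differentiability by softening the maximum. For nonsmooth implicit models, Bolte et al. [6] show that accumulation points are critical, assuming vanishing steps and bounded iterates. Chzhen and Schechtman [7] give general rates for constant-step subgradient descent on semialgebraic functions in terms of a stratification. Lee and Yang [8] minimize a nonsmooth Bellman residual, with the model fixed and the values trained. To our knowledge, no earlier result gives exact convergence of constant-step training through the Bellman optimality equation.

Our contributions are theoretical. We first identify the preconditioner of the full MDP, which depends on all tied actions and is in general not that of any one policy. Our main result then establishes global linear convergence of the discrete algorithm. We extend it to SGD and give conditions under which a polynomial learning rate suffices, including for TD learning. We finish with a matching lower bound on the rate and an exactly solvable example.

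The proofs use several familiar ideas. We recenter rewards by potential-based shaping [9] and then exploit homogeneity, as Brandfonbrener and Bruna [10] did for nonlinear TD learning. The continuous-time argument is a nonsmooth chain rule in the style of [11]. Separating coordinates by scale is a standard device, and our use of it is related in spirit to work on products of projections [12]. The new step is a quantitative descent lemma over windows of iterations, with lengths adapted to the action gaps.

## 2 Framework

Unmarked norms are Euclidean or spectral. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_s$ for the $s$-th basis vector.

### 2.1 Linear function approximation

We fit values $\phi(x)^\top\theta$, with $\theta\in\mathbb R^d$, to $n$ data points using

$$L(\theta)=\frac1{2n}\sum_{j=1}^n\big(\phi(x_j)^\top\theta-y_j\big)^2 .$$

After rescaling the loss, we may assume $\|\phi(x_j)\|\le1$. Let $H\ne0$ be the Hessian and $\mu$ its smallest nonzero eigenvalue. Put $L^*=\min L$ and $\mathcal E=L-L^*$. Then $\|H\|\le 1$ and

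$$2\mu\,\mathcal E(\theta)\le\|\nabla L(\theta)\|^2\le2\,\mathcal E(\theta).\tag{1}$$

### 2.2 Implicit parameterization

The latent MDP has $d$ states, $m$ actions and discount $\eta\in[0,1)$. Each state-action pair $i=(s,a)$ has a reward $w_i\in\mathbb R$ and transition logits $F_i\in\mathbb R^d$. With $\sigma$ the softmax and $\psi=(w,F)$, define

$$b_i=\mathbf 1_s-\eta\,\sigma(F_i),\qquad h_i(\theta;\psi)=w_i-b_i^\top\theta .$$

The linear weights $\hat\theta=\hat\theta(\psi)$ are the unique solution of the Bellman optimality equation

$$\max_a h_{(s,a)}(\hat\theta;\psi)=0\quad\text{for every }s.\tag{2}$$

A pair $i$ is *greedy* if $h_i(\hat\theta;\psi)=0$. The model of [1] is the case $m=1$. Two constants will recur:

$$D=\frac{\sqrt d}{1-\eta},\qquad \Lambda=m(1+\eta\sqrt d)^2 .$$

### 2.3 Implicit differentiation

To propagate a gradient $g\in\mathbb R^d$ through (2), choose a greedy policy $\pi$, possibly randomized. Let $A_\pi$ have rows $\sum_a\pi(a|s)\,b_{(s,a)}^\top$, and set $\lambda_{(s,a)}=\pi(a|s)[A_\pi^{-\top}g]_s$. Since $\|A_\pi^{-1}\|_\infty=1/(1-\eta)$,

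$$\lambda_i=0\ \text{ unless $i$ is greedy},\qquad \sum_i\lambda_ib_i=g,\qquad\|\lambda\|_1\le D\|g\|.\tag{3}$$

We call any $\lambda$ satisfying (3) *admissible* for $g$. Let $G(F_i)=\operatorname{diag}(\sigma(F_i))-\sigma(F_i)\sigma(F_i)^\top$ be the softmax Jacobian. The training update is

$$w_i(t+1)=w_i(t)-\alpha\lambda_i(t),\qquad F_i(t+1)=F_i(t)-\alpha\beta\eta\,\lambda_i(t)\,G(F_i(t))\,\hat\theta_t,\tag{4}$$

where $\lambda(t)$ is admissible for a direction $g_t$. Gradient descent (GD) uses $g_t=\nabla L(\hat\theta_t)$. The factor $\beta\in[0,1]$ is the relative learning rate of the transitions, and ordinary training has $\beta=1$. The choice of $\lambda(t)$ is arbitrary, except that it may not depend on future samples.

## 3 Dynamics of gradient descent

We begin in continuous time. A *gradient flow* is a locally absolutely continuous curve $\psi_t$ such that, for almost every $t$, $\dot w_i=-\lambda_i$ and $\dot F_i=-\beta\eta\lambda_iG(F_i)\hat\theta_t$ for some $\lambda$ admissible for $\nabla L(\hat\theta_t)$. Write $\mathcal E_t=\mathcal E(\hat\theta_t)$. All proofs are in Appendix A.

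**Theorem 1.** *Let $S_t$ be the set of greedy pairs, let $\kappa_i=1+\beta\eta^2\|G(F_i)\hat\theta_t\|^2$, and define*

$$P_t=\Big(\sum_{i\in S_t}\frac{b_ib_i^\top}{\kappa_i}\Big)^{-1}.$$

*Every gradient flow satisfies $\frac d{dt}\hat\theta_t=-P_t\nabla L(\hat\theta_t)$ for almost every $t$. Moreover,*

$$P_t\succeq\frac I\Lambda\qquad\text{and}\qquad P_t\succeq\frac{\mathbf 1\mathbf 1^\top}{(1-\eta)^2|S_t|}.$$

**Corollary 1.** *From every initialization a gradient flow exists for all time. Along every such flow the parameters converge, and $\mathcal E_t\le\exp(-2\mu t/\Lambda)\,\mathcal E_0$.*

For $m=1$ and $\beta=1$, we recover the preconditioner of [1, Theorem 1]. The second bound shows that the acceleration along $\mathbf 1$ found in [1] persists, although ties dilute it.

The discrete algorithm can switch policies at every step. Approximating it by the flow over bounded time intervals would only show that it reaches a neighborhood of the optimum. Our main theorem gives exact convergence, at essentially the rate of the flow.

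Fix $\epsilon\in(0,1/2]$. Let $k$ be the batch size, with $k=n$ for GD, and set

$$\Gamma=\max\Big\{2,\ d,\ m,\ \frac1{1-\eta},\ \frac1\mu,\ \frac1\epsilon,\ \frac nk,\ \|\hat\theta_0\|_\infty,\ L(\hat\theta_0)\Big\},$$

$$\alpha_0=\Gamma^{-c\,(1+d(m-1))},\qquad \rho=\frac{2(1-\epsilon)\mu}{\Lambda},$$

where $c$ is a sufficiently large absolute constant.

**Theorem 2 (main result).** *For every initialization, every $\beta\in[0,1]$, every choice of admissible vectors and every constant learning rate $0<\alpha\le\alpha_0$, GD satisfies*

$$\mathcal E_t\le(1+\epsilon)\exp(-\rho\alpha t)\,\mathcal E_0\qquad\text{for all }t\ge0,$$

*and $(w(t),F(t))$ converges to a global minimizer.*

The theorem does not assume action gaps, bounded iterates or full-rank features. The threshold $\alpha_0$ depends on the initialization only through $\hat\theta_0$, so it is uniform over the initial logits and the rewards of non-greedy actions.

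The idea is to look at several steps together. There are at most $d(m-1)$ positive action gaps. We can therefore choose a window length for which each gap is either negligible compared with the motion during the window, or too large to be closed during it. The pairs with negligible gaps behave like a homogeneous model. A quadratic potential then forces the loss to decrease on average over the window.

### 3.1 Properties of stochastic gradient descent

SGD uses $g_t=\nabla L_t(\hat\theta_t)$. Here $L_t$ is the average loss on a uniformly random subset of $k$ data points, drawn independently at each step.

**Theorem 3.** *Suppose $H\succ0$. Fix $T\ge1$ and $\delta\in(0,1)$, and let $\iota=\log(2(d+1)T/\delta)$. For every initialization, every $\beta\in[0,1]$ and every $0<\alpha\le\alpha_0/\iota$, with probability at least $1-\delta$, SGD satisfies*

$$\mathcal E_t\le(1+\epsilon)\exp(-\rho\alpha t)\,\mathcal E_0+\frac{\alpha\iota}{\alpha_0}L^*\qquad\text{for all }t\le T.$$

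If the data can be fitted exactly, there is no noise floor. In general, taking $\alpha=\log T/(\rho T)$ for large $T$ gives a last-iterate error of $O(\log^2T/T)$ for a fixed problem and fixed $\delta$. Up to logarithms, this is the usual dependence on $T$ for smooth strongly convex problems.

### 3.2 Conditions allowing large learning rates

A learning rate that does not depend on $m$ suffices if the transitions move slowly enough. This result does not require $g_t$ to be a gradient. Let $\mathbb E_t$ denote expectation given the history before the sample at step $t$.

**Assumption 1.** *There are $\theta^*\in\mathbb R^d$, $0<\mu_0\le1\le\ell$ and $\zeta\ge0$ such that $\mathcal C_t=\mathbb E_t[g_t]^\top(\hat\theta_t-\theta^*)$ satisfies*

$$\mathcal C_t\ge\mu_0\|\hat\theta_t-\theta^*\|^2,\qquad \mathbb E_t\|g_t\|^2\le\ell\,\mathcal C_t+\zeta^2 .$$

If $H\succ0$, GD and SGD satisfy the assumption with $\mathcal C_t=2\mathcal E_t$, $\mu_0=\mu$ and $\ell=1$. For GD $\zeta=0$, and for SGD $\zeta^2=2L^*$.

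On-policy TD(0) also satisfies it. Draw transitions $(x,r,x')$ independently from a stationary Markov reward process with discount $\gamma<1$, and use

$$g_t=\big(\phi(x)^\top\hat\theta_t-r-\gamma\phi(x')^\top\hat\theta_t\big)\phi(x).$$

Suppose $\|\phi\|\le1$, $\mathbb E[\phi\phi^\top]\succeq\mu I$ and $\mathbb E r^2<\infty$. Then we may take $\theta^*$ to be the TD fixed point, $\mu_0=(1-\gamma)\mu$, $\ell=4$, and $\zeta^2$ equal to twice the mean squared TD error at $\theta^*$.

**Theorem 4.** *Under Assumption 1, let $U_0=\sum_ih_i(\theta^*;\psi_0)^2$. Suppose that*

$$0<\alpha\le\frac{(1-\eta)^2}{4\ell d},\qquad \beta\eta^2\|\theta^*\|_\infty\Big(\|\theta^*\|_\infty+\frac{\sqrt{\bar U}}{1-\eta}\Big)\le\frac{\sqrt{\alpha\mu_0}}4,\tag{5}$$

*with $\bar U$ as specified in each case below.*

1. *Fix $T\geq1$ and $\delta\in(0,1)$, and let $\bar U=(U_0+2\alpha^2D^2\zeta^2T)/\delta$. With probability at least $1-\delta$,*
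$$\frac1T\sum_{t<T}\mathcal C_t\le\frac1\delta\Big(\frac{U_0}{\alpha T}+2\alpha D^2\zeta^2\Big).$$
2. *Suppose $g_t=\mathbb E_t[g_t]$ and $\zeta=0$, and let $\bar U=U_0$. Then $\sum_{t\ge0}\mathcal C_t\le U_0/\alpha$, and $\hat\theta_t\to\theta^*$ geometrically.*

For any initialization, a polynomially small positive $\beta$ satisfies (5). At the largest permitted learning rate, the average excess loss of GD over $T$ steps is at most $2dU_0/((1-\eta)^2T)$. With $\alpha$ of order $T^{-1/2}$ and $\beta$ chosen accordingly, SGD and TD have average squared error $O(T^{-1/2})$, with polynomial constants. We do not claim a polynomial bound on the geometric rate in part 2.

### 3.3 Optimality of the rate

The divisor $\Lambda$ is necessary, up to a constant, even for tabular regression.

**Theorem 5.** *Let $n=d\ge2$, $\phi(x_j)=\mathbf 1_j$ and $y_j=0$, so that $\mu=1/d$. Fix $\alpha>0$, $\beta\in[0,1]$ and a rule for choosing admissible vectors. Let $v$ be the unit vector in the direction $(1,\dots,1,-\eta(d-1))$. Suppose that, for some $C\ge1$ and $\rho'>0$, GD satisfies $\mathcal E_t\le C^2\exp(-\rho'\alpha t)\,\mathcal E_0$ for all $t$ and every initialization with $\hat\theta_0=v$. Then*

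$$C\mu\Big(\alpha+\frac2{\rho'}\Big)\ge\Lambda_-:=m\big(1+\eta^2(d-1)\big).$$

Letting $\alpha\to0$ and $C\to1$ shows that $\Lambda$ cannot be replaced in Theorem 2 by any number below $\Lambda_-$. By Cauchy–Schwarz, $\Lambda/\Lambda_-\le1+d/(d-1)\le3$. The ratio tends to 1 as $\eta^2d\to\infty$.

## 4 An illustrative example

In place of experiments, we solve one instance exactly. Take the data of Theorem 5, initialize $F=0$ and $w_i=(1-\eta)y$ for some $y\neq0$, and break ties by selecting one greedy action per state. Then $\hat\theta_0=y\mathbf 1$. Assume $q=1-\alpha/(d(1-\eta)^2)$ lies in $(0,1)$.

Since $G\mathbf 1=0$, the logits do not move while $\hat\theta$ is a multiple of $\mathbf 1$. All actions then have uniform transitions, so the greedy actions are those with the largest reward. At $\hat\theta=y'\mathbf 1$, each selected pair has $\lambda_i=y'/(d(1-\eta))$, so its reward is multiplied by $q$.

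If $y<0$, the selected reward increases and its action stays greedy. If $y>0$, the selected reward decreases, and the values stay fixed until all $m$ actions have been selected. Thus

$$\hat\theta_t=q^{t}\,y\mathbf 1\quad(y<0),\qquad\qquad \hat\theta_t=q^{\lfloor t/m\rfloor}\,y\mathbf 1\quad(y>0).$$

Here underestimates are corrected at the single-action rate, while overestimates take exactly $m$ times as long. In the second case, $m-1$ of every $m$ steps leave the loss unchanged. This is why Theorem 2 cannot be proved by a one-step contraction of the loss.

## 5 Conclusion

The global convergence conjectured in [1] for full latent MDPs holds. It holds for the discrete algorithm, at a linear rate that we determine up to a factor of 3, and it extends to SGD. The dynamics differ from those of a single Markov reward chain, because tied actions share the updates.

The main limitation concerns the learning rate. For unrestricted $\beta\in[0,1]$ our threshold is exponentially small in $d(m-1)$, while our polynomial bounds and our TD guarantee require (5). We do not know whether either restriction is necessary. We also assume that the latent MDP is solved exactly.

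## References

[1] C. Gehring, K. Kawaguchi, J. Huang, L. P. Kaelbling. Understanding end-to-end model-based reinforcement learning methods as implicit parameterization. NeurIPS, 2021.

[2] A. Tamar, Y. Wu, G. Thomas, S. Levine, P. Abbeel. Value iteration networks. NeurIPS, 2016.

[3] E. Nikishin, R. Abachi, R. Agarwal, P.-L. Bacon. Control-oriented model-based reinforcement learning with implicit differentiation. AAAI, 2022.

[4] K. Kawaguchi. On the theory of implicit deep learning: global convergence with implicit layers. ICLR, 2021.

[5] S. Dandapanthula, A. Ramdas. Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.

[6] J. Bolte, T. Le, E. Pauwels, A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. NeurIPS, 2021.

[7] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

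[8] D. Lee, H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840.

[9] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[10] D. Brandfonbrener, J. Bruna. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.

[11] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.

[12] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

[13] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[14] J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.

## A Proofs of theoretical results

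In this appendix we write $\theta_t$ for $\hat\theta_t$.

### A.1 Preliminaries

With $p=\sigma(F_i)$, the softmax satisfies

$$\|G(F_i)\theta\|\le\sum_sp_s|\theta_s-p^\top\theta|\le\|\theta\|_\infty.\tag{6}$$

Since $0\preceq G\preceq I$, the map $\sigma$ is 1-Lipschitz, and hence $G$ is 3-Lipschitz.

For a fixed action $a$, the matrix with rows $b_{(s,a)}^\top$ is $I$ minus $\eta$ times a stochastic matrix. Its norm is therefore at most $1+\eta\sqrt d$. Summing over actions gives

$$\sum_ib_ib_i^\top\preceq\Lambda I.\tag{7}$$

Each batch loss has Hessian of norm at most 1 and satisfies

$$\|\nabla L_t(\theta)\|^2\le2L_t(\theta)\le2(n/k)L(\theta).\tag{8}$$

**Lemma 1.** *Fix any anchor $\bar\theta\in\mathbb R^d$. Let $u_i=h_i(\bar\theta;\psi)$ and $e=\hat\theta(\psi)-\bar\theta$.*

*(a) We have $u_i\le b_i^\top e$, with equality exactly when $i$ is greedy. Also $|b_i^\top e|\le2\|e\|_\infty$.*

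*(b) We have $(1-\eta)\|e\|_\infty\le\max_s|\max_au_{(s,a)}|$.*

*(c) If $\lambda$ is admissible for $g$, then $\sum_i\lambda_iu_i=g^\top e$.*

*(d) One step of (4) changes $u_i$ to $u_i-\alpha\lambda_i\tilde\kappa_i$, where*
$$\tilde\kappa_i=1+\beta\eta^2\big\langle G(\tilde F_i)\bar\theta,\ G(F_i)\hat\theta\big\rangle$$
*for some $\tilde F_i$ on the segment between the old and new logits.*

*Proof.* Part (a) follows from $u_i=h_i(\hat\theta;\psi)+b_i^\top e$, equation (2), and $\|b_i\|_1\le2$. For (b), the Bellman operator $\mathcal T$ is an $\eta$-contraction in the maximum norm with fixed point $\hat\theta$, and $(\mathcal T\bar\theta-\bar\theta)_s=\max_au_{(s,a)}$. Part (c) follows from (a) and (3). Part (d) is the mean value theorem for $F_i\mapsto\sigma(F_i)^\top\bar\theta$. ∎

Taking $\bar\theta=\hat\theta(\psi')$ in (b) shows that $\hat\theta$ is locally Lipschitz. Taking $\bar\theta=0$ in (a) gives $|\max_aw_{(s,a)}|\le2\|\hat\theta\|_\infty$. Combining this with (b), along any trajectory,

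$$(1-\eta)\|\theta_t\|_\infty\le2\|\theta_0\|_\infty+\|w(t)-w(0)\|_\infty.\tag{9}$$

### A.2 Proof of Theorem 1 and Corollary 1

The curve $\theta_t$ is locally absolutely continuous because $\hat\theta$ is locally Lipschitz. Fix $t>0$ at which $\theta_t$ and $\psi_t$ are differentiable and the flow equations hold. For $i\in S_t$, the nonpositive function $r\mapsto h_i(\theta_r;\psi_r)$ vanishes at $r=t$. Its derivative there is thus zero:

$$0=\dot w_i+\eta\,(G(F_i)\theta_t)^\top\dot F_i-b_i^\top\dot\theta_t=-\kappa_i\lambda_i-b_i^\top\dot\theta_t .$$

Substituting into (3) gives

$$\nabla L(\theta_t)=-\sum_{i\in S_t}\frac{b_ib_i^\top}{\kappa_i}\,\dot\theta_t .$$

The matrix on the right is positive definite, because the vectors $b_i$, $i\in S_t$, include the rows of an invertible matrix $A_\pi$. This proves the formula for the dynamics.

The first lower bound follows from (7) and $\kappa_i\ge1$. For the second, $b_i^\top\mathbf 1=1-\eta$ gives $\mathbf 1^\top P_t^{-1}\mathbf 1\le(1-\eta)^2|S_t|$. Now apply $(\mathbf 1^\top v)^2\le(\mathbf 1^\top P_t^{-1}\mathbf 1)(v^\top P_tv)$ to an arbitrary $v$.

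For the corollary, (1) gives $\dot{\mathcal E}_t\le-2\mu\mathcal E_t/\Lambda$ almost everywhere, which proves the rate. By (1) and (3), $\|\lambda(t)\|_1$ is integrable. Hence $w$ has finite path length, $\theta_t$ is bounded by (9), and $F$ has finite path length by (6).

For existence we use the following standard fact [13, Chapter 2]. A differential inclusion on Euclidean space has local solutions if its right-hand side is locally bounded, has closed graph, and has nonempty compact convex values. Conditions (3) give these properties. Finite path length then allows every solution to be continued for all time. ∎

### A.3 Proof of Theorem 2

Fix $\Gamma$ as in Section 3, and put $M=\Gamma^{12}$ and $J=d(m-1)$. We first prove the key lemma, for both GD and SGD. It may be applied at any step, which we relabel as step 0 while keeping $\Gamma$ fixed.

**Lemma 2 (descent over a window).** *There is an absolute constant $c_0>0$ such that the following holds with $\alpha_1=\Gamma^{-c_0(J+1)}$. Suppose $\|\theta_0\|_\infty\le M$, $L(\theta_0)\le M$ and $g:=\nabla L(\theta_0)\ne0$.*

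*For GD, let $\varsigma=\|g\|$ and $\iota=1$. For SGD, let $\varsigma=\sqrt{2L(\theta_0)}$ and let $\iota\ge1$ be arbitrary. Put $\nu=\iota\varsigma^2/\|g\|^2\geq1$, and assume $\alpha\nu\le\alpha_1$. Then there is an integer $\tau\ge1$ with*

$$\mathcal E_\tau\le\exp(-\rho\alpha\tau)\,\mathcal E_0,\qquad \mathcal E_t\le(1+\epsilon)\exp(-\rho\alpha t)\,\mathcal E_0\quad(0\le t\le\tau).$$

*This holds surely for GD, and with probability at least $1-2(d+1)\exp(-\iota)$ for SGD.*

*Proof.* We use two parameters, $K\ge1$ and $0<\omega\le1/(MK^2)$. Both will be fixed as absolute powers of $\Gamma$, first $K$ and then $\omega$. The notations $X\lesssim Y$ and $X=O(Y)$ mean $\|X\|\le\Gamma^{c'}Y$ for an absolute constant $c'$ **that does not depend on $K$ or $\omega$**.

**Step 1: choosing the window.** Define the gaps $z_i=-h_i(\theta_0;\psi_0)\ge0$. At most $J$ of them are positive. For $0\le j\le J$, let

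$$N_j=\lceil\nu/\omega^2\rceil\,\lceil2K/\omega\rceil^j,\qquad\Delta_j=\alpha N_j\|g\| .$$

The $J+1$ intervals $(\omega\Delta_j,\,2K\Delta_j]$ are disjoint, so one of them contains no gap. Fix its index and write $N=N_j$, $\Delta=\Delta_j$ and $R=K\Delta$. The set $S=\{i:z_i\le\omega\Delta\}$ contains a pair for every state, and $z_i>2R$ for $i\notin S$.

We will choose $c_0$ so that $\alpha_1\le\frac12\omega^4(\omega/(3K))^J$. Since $\nu/\omega^2\le N\le2\nu\omega^{-2}(3K/\omega)^J$ and $\|g\|\le\varsigma\le M$, we obtain

$$\alpha N\le\omega^2,\qquad\alpha\varsigma\sqrt{\iota N}\le\omega\Delta,\qquad R\le\omega\|g\|\le1.\tag{10}$$

The restriction on $\omega$ also gives

$$\omega^2R\le\omega\Delta,\qquad\omega^2R^2\le\omega\Delta^2.\tag{11}$$

**Step 2: estimates up to an exit time.** Let $e_t=\theta_t-\theta_0$ and $u_i(t)=h_i(\theta_0;\psi_t)$. Let $N'$ be the minimum of $N$ and the first time at which the following condition fails:

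$$\|e_t\|\le R\quad\text{and}\quad\max_i\|F_i(t)-F_i(0)\|\le R.\tag{12}$$

For $t<N'$, a pair $i\notin S$ that has not yet been updated has $u_i(t)=-z_i<-2R$. It is not greedy, by Lemma 1(a). By induction, only pairs in $S$ are updated before time $N'$.

For $t<N'$, (8), (10) and (12) give $\|g_t\|\lesssim\varsigma$. Thus

$$\|\lambda(t)\|_1\lesssim\varsigma,\qquad\alpha\sum_{t<N'}\|\lambda(t)\|_1\lesssim\omega^2.\tag{13}$$

By (6), each of these steps moves the logits by $O(\alpha\varsigma)$, which is $O(R)$ by (10). Put $\kappa_i=1+\beta\eta^2\|G(F_i(0))\theta_0\|^2\in[1,1+M^2]$. Let $\tilde\kappa_i(t)$ be as in Lemma 1(d) with anchor $\theta_0$. For $t<N'$, the Lipschitz bounds show that each of

$$\tilde\kappa_i(t)-\kappa_i,\qquad b_i(t)-b_i(0),\qquad G(F_i(t))\theta_t-G(F_i(0))\theta_0$$

is $O(R)$. Define $X(t)=\alpha\sum_{r<t}\lambda(r)$. Summing the updates and using (11) and (13) gives, for $t\le N'$,

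$$u_i(t)=-\kappa_iX_i(t)+O(\omega\Delta)\qquad(i\in S),\tag{14}$$

$$F_i(t)-F_i(0)=-\beta\eta X_i(t)\,G(F_i(0))\theta_0+O(\omega\Delta),\tag{15}$$

$$\sum_iX_i(t)\,b_i(0)=\alpha\sum_{r<t}g_r+O(\omega\Delta).\tag{16}$$

Consider the potential $U(t)=\sum_{i\in S}u_i(t)^2/\kappa_i$, which has $U(0)\lesssim\omega^2\Delta^2$. By Lemma 1(c) and (d), for $t<N'$,

$$U(t+1)-U(t)=-2\alpha g_t^\top e_t-2\alpha\sum_i\lambda_iu_i\Big(\frac{\tilde\kappa_i}{\kappa_i}-1\Big)+\alpha^2\sum_i\frac{\lambda_i^2\tilde\kappa_i^2}{\kappa_i}.$$

Whenever $\lambda_i\ne0$, we have $|u_i|\le2R$. Summed over time, the second term is therefore $O(\omega^2R^2)$, and the third is $O(\alpha^2N\varsigma^2)$. By (10) and (11),

$$U(t)=-2\alpha\sum_{r<t}g_r^\top e_r+O(\omega\Delta^2)\qquad(t\le N').\tag{17}$$

**Step 3: removing the noise.** For $r<N'$, write $g_r=g+\xi_r+O(R)$. Here $\xi_r=0$ for GD and $\xi_r=\nabla L_r(\theta_0)-g$ for SGD.

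The $d$ coordinates of $\xi_r$ are martingale differences bounded by $O(\varsigma)$. The variables $\xi_r^\top e_r\,\mathbb 1\{r<N'\}$ are martingale differences bounded by $O(\varsigma R)$. The maximal Azuma–Hoeffding inequality states that, with probability at least $1-2\exp(-\iota)$, a martingale started at zero with increments bounded by $B$ stays within $B\sqrt{2\iota N}$ of zero for $N$ steps. By (10), with the probability stated in the lemma, for all $t\le N'$,

$$\alpha\sum_{r<t}\xi_r=O(\omega\Delta),\qquad\alpha\sum_{r<t}\xi_r^\top e_r=O(\omega K\Delta^2).$$

We work on this event. The $O(R)$ remainder in $g_r$ contributes $O(\alpha NR)$ to (16) and $O(\alpha NR^2)$ to (17). By (10) and (11), for $t\le N'$,

$$\sum_iX_i(t)\,b_i(0)=\alpha t\,g+O(\omega\Delta),\tag{18}$$

$$U(t)=-2\alpha\sum_{r<t}g^\top e_r+O(\omega K\Delta^2).\tag{19}$$

**Step 4: there is no exit.** By (19), $U(N')\le2\Delta R+O(\omega K\Delta^2)\lesssim K\Delta^2$. Hence $|u_i(N')|\lesssim\sqrt K\Delta$ for $i\in S$. Every state has a pair in $S$, and $u_i(N')<0$ outside $S$. Lemma 1(b) therefore gives $\|e_{N'}\|\lesssim\sqrt K\Delta$. Equations (14) and (15) give the same bound for $\|F_i(N')-F_i(0)\|$ when $i\in S$, and the other logits have not moved.

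Both quantities in (12) are thus at most $\Gamma^{c_1}\sqrt K\Delta$ at time $N'$, where $c_1>0$ is absolute and independent of $K$ and $\omega$. Fix $K=\Gamma^{2c_1}$. Then (12) holds at time $N'$, so $N'=N$.

**Step 5: descent.** By (7) and (18), $\|X(N)\|\ge\Delta/\sqrt\Lambda-O(\omega\Delta)$. Since $X(N)$ is supported on $S$ and $\kappa_i\ge1$, (14) gives $\sqrt{U(N)}\ge\|X(N)\|-O(\omega\Delta)$. Consequently,

$$U(N)\ge\Delta^2/\Lambda-O(\omega\Delta^2).$$

Smoothness of $L$ gives $\mathcal E_r-\mathcal E_0\le g^\top e_r+R^2/2$. Combining these two bounds with (19) and $\alpha NR^2\le\omega\Delta^2$ yields

$$2\alpha\sum_{r<N}(\mathcal E_r-\mathcal E_0)\le-\frac{\Delta^2}\Lambda+O(\omega K\Delta^2)\le-(1-\epsilon)\frac{\Delta^2}\Lambda,$$

provided $\omega=\Gamma^{-c_2}$ with a large enough absolute $c_2$. Since $\Delta^2=\alpha^2N^2\|g\|^2$ and $N^2>2\sum_{r<N}r$,

$$\sum_{r<N}\Big[\mathcal E_r-\mathcal E_0+(1-\epsilon)\frac{\alpha r\|g\|^2}\Lambda\Big]<0 .$$

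The summand for $r=0$ vanishes, so the summand is negative for some $\tau\in[1,N-1]$. By (1),

$$\mathcal E_\tau\le(1-\rho\alpha\tau)\,\mathcal E_0\le\exp(-\rho\alpha\tau)\,\mathcal E_0.$$

Finally, for $t\le N$, (1) and (10) give $\mathcal E_t\le\mathcal E_0+\|g\|R+R^2/2\le(1+3\omega)\mathcal E_0$ and $\rho\alpha t\le2\omega^2$. Increase $c_2$, if necessary, so that $(1+3\omega)\exp(2\omega^2)\le1+\epsilon$. This proves the second claim. Since $K$ and $\omega$ are absolute powers of $\Gamma$, an absolute $c_0$ meets the requirement of Step 1. ∎

*Proof of Theorem 2.* Take $c\ge c_0$. For GD we have $\nu=1$. Apply Lemma 2 repeatedly, restarting at the time $\tau$ it provides. The factors $\exp(-\rho\alpha\tau)$ multiply, and the factor $1+\epsilon$ is incurred only in the current window. If the gradient vanishes at a restart, then $\lambda=0$ by (3), and the parameters stay at a global minimizer.

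It remains to check the hypotheses at each restart time $t$. By induction, $L(\theta_t)\le L(\theta_0)\le M$, and the claimed bound holds up to time $t$. Using (1), (3), $\rho\ge\mu/\Lambda$ and $\rho\alpha/2\le1$,

$$\alpha\sum_{r<t}\|\lambda(r)\|_1\le\frac{\alpha D\sqrt{3\mathcal E_0}}{1-\exp(-\rho\alpha/2)}\le\frac{7D\Lambda\sqrt{\mathcal E_0}}\mu\le\Gamma^{10}.$$

Now (9) gives $\|\theta_t\|_\infty\le\Gamma(2\Gamma+\Gamma^{10})\le M$, which closes the induction. The same estimates, together with (6), show that $w$ and $F$ have finite path length. Their limit is a global minimizer by continuity. ∎

### A.4 Proof of Theorem 3

Take $c$ large enough that $\alpha_0\le\mu\alpha_1/12$, and put

$$f=\frac{2\alpha\iota L^*}{\mu\alpha_1},\qquad\text{so that}\qquad\alpha L^*\le f\le L^* .$$

Let SGD run indefinitely. For each fixed $t<T$, consider the event that the hypotheses of Lemma 2 hold at time $t$ but its conclusion fails. Conditioning on the past, this event has probability at most $\delta/T$. With probability at least $1-\delta$, none of these events occurs. We assume this from now on, so the times constructed below need not be stopping times.

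Starting from 0, we construct checkpoints $t$ satisfying

$$\mathcal E_t\le\max\{\exp(-\rho\alpha t)\,\mathcal E_0,\ 4f\}.\tag{20}$$

At such a time, $L(\theta_t)\le5\Gamma\le M$. Strong convexity gives $\|\theta_t-\theta_0\|\le\sqrt{2\mathcal E_t/\mu}+\sqrt{2\mathcal E_0/\mu}\le5\Gamma$, so $\|\theta_t\|_\infty\le M$. At a checkpoint $t<T$ there are two cases.

*Case 1: $\mathcal E_t>f$.* By (1),

$$\alpha\nu\le\frac{\alpha\iota}\mu\Big(1+\frac{L^*}{\mathcal E_t}\Big)\le\alpha_1 .$$

Lemma 2 applies, and we take $t+\tau$ as the next checkpoint. It satisfies (20), and the intermediate times satisfy (20) up to a factor $1+\epsilon$.

*Case 2: $\mathcal E_t\le f$.* Here $L(\theta_t)\le2L^*$. Lemma 1(b) and (d) with anchor $\theta_t$, together with (6) and (8), give

$$\|\theta_{t+1}-\theta_t\|\lesssim\alpha\sqrt{L^*}\le\sqrt{\alpha f}.$$

For $c$ large enough, the left side is therefore at most $\sqrt f$. Since $\sqrt{\mathcal E}$ is 1-Lipschitz, $\mathcal E_{t+1}\le4f$. We take $t+1$ as the next checkpoint.

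Every $t\le T$ thus satisfies $\mathcal E_t\le(1+\epsilon)\exp(-\rho\alpha t)\mathcal E_0+6f$, and $6f\le\alpha\iota L^*/\alpha_0$. ∎

### A.5 Proof of Theorem 4

We first verify the examples given for Assumption 1. For GD and SGD they follow from (1) and (8). For TD we use the standard calculation (compare [14]). Let $e_t=\theta_t-\theta^*$, $Y=\phi(x)^\top e_t$ and $Y'=\phi(x')^\top e_t$. Stationarity gives $\mathbb E_tY^2=\mathbb E_tY'^2$, so

$$\mathcal C_t=\mathbb E_t[Y(Y-\gamma Y')]\ge(1-\gamma)\,\mathbb E_tY^2,\qquad \mathbb E_t(Y-\gamma Y')^2=2\mathcal C_t-(1-\gamma^2)\,\mathbb E_tY^2\le2\mathcal C_t .$$

The TD error at $\theta_t$ is the TD error at $\theta^*$ plus $Y-\gamma Y'$. The stated constants follow.

Now let $u_i(t)=h_i(\theta^*;\psi_t)$ and $U_t=\sum_iu_i(t)^2$. Suppose $U_t\le\bar U$. Lemma 1(b) gives $\|e_t\|_\infty\le\sqrt{\bar U}/(1-\eta)$. By (5) and (6), the factors in Lemma 1(d) satisfy

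$$|\tilde\kappa_i-1|\le\chi:=\sqrt{\alpha\mu_0}/4\le1/8 .$$

Lemma 1(a), (c) and (d), followed by Young's inequality, give

$$\begin{aligned}U_{t+1}-U_t&\le-2\alpha g_t^\top e_t+4\alpha\chi D\|g_t\|\|e_t\|+\tfrac{81}{64}\alpha^2D^2\|g_t\|^2\\&\le-2\alpha g_t^\top e_t+\tfrac12\alpha\mu_0\|e_t\|^2+2\alpha^2D^2\|g_t\|^2 .\end{aligned}$$

Using Assumption 1 and $\alpha\le1/(4\ell D^2)$, we conclude that whenever $U_t\le\bar U$,

$$\mathbb E_tU_{t+1}\le U_t-\alpha\,\mathcal C_t+2\alpha^2D^2\zeta^2.\tag{21}$$

*Part 1.* For $t\le T$, let

$$Z_t=U_t+\alpha\sum_{r<t}\mathcal C_r+2\alpha^2D^2\zeta^2(T-t).$$

Stop this process when it first exceeds $\bar U$. By (21), the stopped process is a nonnegative supermartingale with initial value $\delta\bar U$. It exceeds $\bar U$ with probability at most $\delta$. Otherwise $\alpha\sum_{t<T}\mathcal C_t\le Z_T\le\bar U$, as claimed.

*Part 2.* The same calculation now gives $U_{t+1}\le U_t-\alpha\mathcal C_t$ surely. By induction $U_t\le U_0$ for all $t$, and summing proves the first claim.

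For geometric convergence, fix $t_0$. If $e_{t_0}=0$, then $g_{t_0}=0$ and the iterates stop. Otherwise put $Q=2\sqrt{dm}/(1-\eta)$ and $r_j=2\|e_{t_0}\|Q^j$ for $0\le j\le J$. By Lemma 1(a), all pairs have $u_i(t_0)\le r_0$, and every state has a pair with $|u_i(t_0)|\le r_0$. Hence one of the $J+1$ disjoint intervals $(r_j,Qr_j]$ contains none of the numbers $|u_i(t_0)|$. Fix that $j$ and let $S=\{i:|u_i(t_0)|\le r_j\}$. Pairs outside $S$ have $u_i(t_0)<-Qr_j$.

As long as only pairs in $S$ have been updated since $t_0$, monotonicity of $U_t$ gives $\sum_{i\in S}u_i(t)^2\le dm\,r_j^2$. Lemma 1(b) then gives $\|e_t\|_\infty\le Qr_j/2$, so no pair outside $S$ is greedy, by Lemma 1(a). By induction, only pairs in $S$ are ever updated after $t_0$. The total decrease of $U_t$ after $t_0$ is thus at most $dm\,r_j^2$, and

$$\alpha\mu_0\sum_{t\ge t_0}\|e_t\|^2\le4dm\,Q^{2J}\|e_{t_0}\|^2 .$$

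Since $t_0$ was arbitrary, these tail sums contract at each step by a factor of at most $1-\alpha\mu_0/(4dmQ^{2J})$. ∎

### A.6 Proof of Theorem 5

Let $S$ consist of all pairs at the states $s<d$, together with the pair $(d,1)$. For $Z>0$, initialize

$$F_i(0)=Z\mathbf 1_d\ \text{ for all }i,\qquad w_i(0)=\begin{cases}b_i(0)^\top v,&i\in S,\\-3C,&i\notin S.\end{cases}$$

Then $v$ solves (2), so $\theta_0=v$. The hypothesis reads $\|\theta_t\|\le C\exp(-\rho'\alpha t/2)$, and here $g_t=\mu\theta_t$. Pairs outside $S$ are never greedy, since $-3C<b_i(t)^\top\theta_t$.

By (3), $\alpha\sum_t\|\lambda(t)\|_1\le V$ for a constant $V$ independent of $Z$. By (6), each logit vector moves by at most $CV$. Hence, as $Z\to\infty$,

$$b_{(s,a)}(t)=\bar b_{(s,a)}+o(1)\quad\text{uniformly in }t,\qquad\text{where }\bar b_{(s,a)}=\mathbf 1_s-\eta\mathbf 1_d .$$

For each $Z$, the rewards converge as $t\to\infty$. Their limits satisfy $w_i(\infty)\le0$, because $w_i(t)\le b_i(t)^\top\theta_t\to0$. The pair $(d,1)$ is always greedy, so its limiting reward is zero. By (3) and (4),

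$$\alpha\sum_{t\ge0}v^\top g_t=\sum_{i\in S}\big(w_i(0)-w_i(\infty)\big)\,\bar b_i^\top v+o(1).$$

For $i\in S$ we have $w_i(0)=\bar b_i^\top v+o(1)$. The pair $(d,1)$ therefore contributes a square, up to $o(1)$. Each of the other $m(d-1)$ pairs in $S$ has

$$\bar b_i^\top v=\sqrt{\frac{1+\eta^2(d-1)}{d-1}}>0,$$

and so contributes at least $(\bar b_i^\top v)^2-o(1)$. It follows that

$$\Lambda_--o(1)\le\alpha\sum_{t\ge0}v^\top g_t\le\frac{C\mu\alpha}{1-\exp(-\rho'\alpha/2)}\le C\mu\Big(\alpha+\frac2{\rho'}\Big).$$

Letting $Z\to\infty$ completes the proof. ∎
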